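# Invertibility and Expressivity of Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) showed that a transformer is invertible when its residual branches are contractions, and inferred that prompt tuning can then fit only invertible functions. But prompt tuning discards the outputs at the prompt positions. We ask what a prompt can really make such a transformer compute. If every branch of an $H$-layer transformer is $\kappa$-Lipschitz on its hidden states, the prompted map is injective for $\kappa<1/H$ and can be constant for $\kappa=1/H$. When the depth is unrestricted, we determine the approximable functions exactly. They are the uniform limits of maps obtained from the identity by moving the tokens continuously, equivariantly and without collisions. A prompt can therefore merge different sequences, but never two tokens of one sequence. A single transformer with arbitrarily small $\kappa$ approximates any compact family of such maps, and one prompt token suffices for $L^p$ universality. Finally, we give a length-free Lipschitz bound for attention, and we extend the collision obstruction to prompts of any length and norm for an open set of transformers of any depth.

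## 1 Introduction

Prompt tuning adapts a frozen transformer $g$ by prepending trainable tokens $P$ to the input $X$. Wang, Chauhan, Wang and Hsieh (2023), cited below as [W], prove two contrasting results about deep models. Some transformers are universal under prompt tuning [W, Theorem 1]. On the other hand, if all attention and MLP branches have Lipschitz constant below 1, then $g$ is invertible [W, Theorem 4]. From the second result they infer that prompts cannot give two inputs the same output.

The invertible map, however, acts on the whole sequence $[P,X]$, and the loss sees only the input positions. Prompt tokens attend to the input, so they can carry information away. This raises three questions. Does an invertible transformer stay invertible once it is prompted? If not, can it be universal? And is there anything that it can never learn?

We answer all three. Our contributions are the following:

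- We show that contractive transformers can memorize non-invertible datasets, so the inference above fails (Theorem 1).
- We characterize the functions that prompts can make them approximate uniformly (Theorems 2 and 4). In the $L^p$ distance of [W], they can be universal with one prompt token (Theorem 3).
- We find the sharp condition under which the inference is valid. The Lipschitz constants must be below $1/H$, where $H$ is the depth (Theorem 5).
- We certify contraction independently of the prompt length (Lemma 2), and prove a multi-layer limitation that needs no bound on the prompt norm (Theorem 6).

## 2 Related Work

**Analysis of Prompt Tuning.** Petrov et al. (2024b) and Hu et al. (2025) obtain universality with smaller constructed transformers, and Hsu and Lai (2026) with a random attention layer. None of them requires contraction. Petrov et al. (2024a) study how a prefix constrains attention patterns. Meyer et al. (2025) strengthen the single-layer limitation of [W] and prove multi-layer capacity bounds for tokens of bounded norm. To our knowledge, the effect of discarding the prompt on invertibility has not been determined.

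**Invertibility and Lipschitz Bounds.** The contraction criterion is due to Behrmann et al. (2019). Kim et al. (2021), Castin et al. (2024) and Yudin et al. (2025) study the Lipschitz constant of attention. Nikolaou et al. (2025) prove generic injectivity of language models on discrete inputs.

**Auxiliary Coordinates.** Computing an irreversible function reversibly and then discarding a workspace goes back to Bennett (1973). Dupont et al. (2019) and Zhang et al. (2020) identify topological obstructions for neural ODEs and invertible ResNets, and remove them with extra coordinates. We use this idea with prompt tokens as the workspace. Because tokens share weights, an obstruction survives here however large the workspace is.

**Control of Residual Networks.** We use the flow approximation method of Li et al. (2023), point matching as in Ruiz-Balet and Zuazua (2023), and the sum pooling of Zaheer et al. (2017). Geshkovski et al. (2024) separate sequences using uniform attention. Agrachev and Letrouit (2024) and Marcotte and Bruna (2026) steer finitely many distinct sequences to distinct targets. Our targets may coincide, and our input sets may be infinite.

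## 3 Contractive Transformers and Prompt Tuning

### 3.1 Preliminaries

Tokens are columns in $\mathbb R^d$, with $d\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and maximum-entry norms. The column-wise softmax is $\sigma$, and $\Pi$ denotes a permutation matrix. We use the architecture of [W], which has no mask and no layer normalization.

**Definition 1 (Transformer Layer).** The two branches of a layer are
$$\mathtt{Att}(Z)=\sum_{i=1}^hV_iZ\,\sigma(Z^\top A_iZ),\qquad \mathtt{FF}(z)=W_2\,\mathtt{ReLU}(W_1z+b_1)+b_2,$$
where $V_i=W_o^iW_v^i$ and $A_i=(W_k^i)^\top W_q^i$. The layer applies $Z\mapsto Z+\mathtt{Att}(Z)$, and then $z\mapsto z+\mathtt{FF}(z)$ to each token.

Let $\mathcal T^{h,s,r}$ be the set of transformers with $h$ heads of size $s$ and $r$ MLP neurons per layer. For $P\in\mathbb R^{d\times m_p}$ and $X\in\mathbb R^{d\times m}$, the *prompted map* $g_P(X)$ consists of the last $m$ columns of $g([P,X])$. We put $N=m_p+m$. Tokens include their positional embeddings.

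**Definition 2 (Contractive Transformer).** Let $0<\kappa<1$ and let $K$ be a set of inputs. We call $g$ *$\kappa$-contractive on $(P,K)$* if, in every layer:

1. $\mathtt{FF}$ is $\kappa$-Lipschitz.
2. $\mathtt{Att}$ is $\kappa$-Lipschitz for $\|\cdot\|_F$ on the set of states that reach this layer from $[P,X]$, $X\in K$, together with their column permutations.

We call $g$ *globally $\kappa$-contractive* if these bounds hold on all sequences.

Our limitations assume only the weaker, first notion. Our universality results use the class $\mathcal A_\kappa\subset\mathcal T^{1,1,1}$ in which every layer has
$$W_q=W_k=0,\qquad\|W_o\|_2\|W_v\|_2\le\kappa,\qquad\|W_1\|_2\|W_2\|_2\le\kappa.$$
Here attention adds $V$ times the mean token to every token. These transformers are globally $\kappa$-contractive, and they pass the test of [W, Lemma 6 and Theorem 4] at every prompt length and norm. Either branch of a layer may be zero.

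Let $\mathcal C_m\subset\mathbb R^{d\times m}$ be the set of sequences whose tokens are pairwise distinct.

**Definition 3 (Deformation).** Let $K\subset\mathcal C_m$ be compact. A map $f$ on $K$ is *equivariant* if $f(X\Pi)=f(X)\Pi$ whenever $X,X\Pi\in K$. It is a *deformation* if there is a continuous $F:[0,1]\times K\to\mathcal C_m$ such that $F_0(X)=X$, $F_1=f$, and every $F_t$ is equivariant. We write $\mathcal D(K)$ for the set of deformations and $\overline{\mathcal D}(K)$ for its uniform closure.

A deformation need not be injective. The main example is the position-encoded cube $K_0=[0,1]^{d\times m}+E$, where every entry of the $j$-th column of $E$ is $2(j-1)$. Its tokens lie in $m$ disjoint cubes, so equivariance is vacuous. Since $K_0$ is contractible and $\mathcal C_m$ is path-connected, $\mathcal D(K_0)$ consists of all continuous maps $K_0\to\mathcal C_m$, including the constant ones.

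## 4 Universality of Prompt Tuning: Contractive Transformers

Fix any $\kappa\in(0,1)$. We begin with exact memorization.

**Theorem 1.** *Let $(X_i,Y_i)_{i\le n}$ be a dataset with $X_i,Y_i\in\mathcal C_m$, in which $X_j=X_i\Pi$ implies $Y_j=Y_i\Pi$. Let $P$ be any single token that does not occur in the inputs. Then some $g\in\mathcal A_\kappa$ with only two nonzero attention branches satisfies $g_P(X_i)=Y_i$ for all $i$.*

In particular, inputs with different token sets can all receive the same output, with a prompt of arbitrarily small norm. The network $g$ is nevertheless invertible, because the discarded token records which example was given. The proof is in Appendix A.1.

Next we fix one transformer and vary only the prompt.

**Theorem 2.** *Let $K\subset\mathcal C_m$ be compact, let $\mathcal G\subset\overline{\mathcal D}(K)$ be totally bounded in the uniform norm, and let $\epsilon>0$. There is $g\in\mathcal A_\kappa$ such that every $f\in\mathcal G$ has a prompt $P$ with*
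$$\sup_{X\in K}\|g_P(X)-f(X)\|_{\max}\le\epsilon.$$
*The prompt length depends only on $d$ and $m$. For $K=K_0$, length $m$ suffices.*

As in [W], let $\mathcal F_L$ be the set of $L$-Lipschitz maps from $[0,1]^{d\times m}$ to itself, and let $d_p$ be the $L^p$ distance.

**Theorem 3.** *For $1\le p<\infty$ and $\epsilon>0$, there is $g\in\mathcal A_\kappa$ such that every $f\in\mathcal F_L$ has a one-token prompt $P$ with $d_p(g_P(\cdot+E),f)\le\epsilon$.*

Thus one network can satisfy both the conclusion of [W, Theorem 1] and the hypotheses of [W, Theorem 4]. The construction has two steps.

**Reading the Input.** The prompt initially holds a code $S_k$ for the task. The network adds a pooled feature $\sum_i\chi(x_i)$ of the input to it. The prompt state $s$ then describes both the task and the input.

**Steering the Tokens.** The network moves all input tokens by one homeomorphism $\varphi_s$ of $\mathbb R^d$. Since $s$ depends on the input, different inputs can arrive at the same output.

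To make this precise, let $\mathcal S$ be a compact set of prompt states. Call $w:\mathbb R^d\times\mathcal S\to\mathbb R^d$ *admissible* if it is continuous, bounded, and uniformly Lipschitz in its first argument. A *controlled flow* $\varphi_s$ is a finite composition of time-one maps of equations $\dot u=w(u,s)$ with $w$ admissible.

**Lemma 1.** *Let $K\subset\mathbb R^{d\times m}$ be compact, let $\chi:\mathbb R^d\to\mathbb R^{d\times m_p}$ be Lipschitz, and let $S_1,\dots,S_n\in\mathbb R^{d\times m_p}$. Put $s_k(X)=S_k+\sum_i\chi(x_i)$. Let $\varphi_s$ be a controlled flow on $\mathcal S=\bigcup_ks_k(K)$. For every $\epsilon>0$, there are $g\in\mathcal A_\kappa$ and prompts $P_1,\dots,P_n$ of length $m_p$ with*
$$|g_{P_k}(X)_{:,i}-\varphi_{s_k(X)}(x_i)|\le\epsilon\qquad\text{for all }k,\ i\text{ and }X\in K.$$

The difficulty is that uniform attention adds the same vector to every token. We obtain one-way communication by rescaling groups of tokens before and after each attention block. The proofs are in Appendices A.2–A.4.

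## 5 Limitations of Prompt Tuning: Contractive Transformers

### 5.1 Failure Modes at Every Depth

**Theorem 4.** *Let $K\subset\mathcal C_m$ be compact. If $g$ is $\kappa$-contractive on $(P,K)$, then $g_P|_K\in\mathcal D(K)$.*

The proof, in Appendix A.5, applies the Lipschitz bound to a state and a transposed copy of it. The theorem shows that the conditions on the outputs in Theorem 1 are necessary. With Theorem 2, it gives our characterization.

**Corollary 1.** *For every $\kappa\in(0,1)$, the uniform limits on $K$ of prompted $\kappa$-contractive transformers are exactly the maps in $\overline{\mathcal D}(K)$.*

Simple targets can be far from this class.

**Example 1 (Copying).** Let $m\ge2$ and $f(X)=X-E$ on $K_0$. Every deformation has uniform entrywise error at least $1/2$, which is the error of the constant output $1/2$.

To see this, restrict to inputs whose first two target tokens are $u$ and $\mathbf 1-u$, with $u\in[0,1]^d$, and fix the other tokens. Let $y_1,y_2$ be the first two output tokens. If the error is below $1/2$, the $r$-th coordinate of $y_1-y_2$ is negative on the face $u_r=0$ and positive on the face $u_r=1$. The Poincaré–Miranda theorem then gives an input with $y_1=y_2$, a contradiction.

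**Example 2 (Swapping).** Let $K=\{[u,-u]:|u|=1\}$, and let $f$ exchange the two tokens. This target has no collisions, yet it is approximable exactly when $d$ is even.

For even $d$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and take $F_t(X)=e^{\pi\mathrm it}X$. Now let $d$ be odd. For a deformation, $u\mapsto(y_1-y_2)/|y_1-y_2|$ has degree $1$, whereas the antipodal map has degree $-1$. So this map has a fixed point $u$. There $|(y_1+u)-(y_2-u)|>2$, and some token has error greater than $1$.

### 5.2 The Threshold for Invertibility

Merging sequences is possible, but it takes depth.

**Theorem 5.** *Let $0<\kappa<1$, and consider transformers with $H$ layers.*

*(a) If $\kappa H<1$ and $g$ is $\kappa$-contractive on $(P,K)$, then $g_P$ is injective on $K$. More precisely, for all $X,X'\in K$,*
$$\|g_P(X)-g_P(X')\|_F\ge(1-\kappa H)(1-\kappa)^{2H+1}\|X-X'\|_F.$$

*(b) If $\kappa H\ge1$, there are a segment $K\subset\mathbb R^{3\times1}$, a one-token prompt $P$, and a transformer that is $\kappa$-contractive on $(P,K)$, such that $g_P$ is constant on $K$.*

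*(c) If $H\ge2/\kappa+3$, there are a globally $\kappa$-contractive transformer and a one-token prompt such that $g_P$ is constant on a unit cube in $\mathbb R^{d\times1}$.*

The proof, in Appendix A.6, follows the difference $[\Delta_P,\Delta_X]$ of two hidden states through the angle $\theta$ with $\tan\theta=\|\Delta_P\|_F/\|\Delta_X\|_F$. Attention can rotate this difference towards the prompt positions. The MLP can stretch one part and shrink the other. If layer $l$ has attention constant $\kappa_l<1$ and MLP constant $\mu_l<1$, the largest possible angles are
$$\theta_0=0,\qquad\alpha_l=\theta_{l-1}+\arcsin\kappa_l,\qquad\tan\theta_l=\frac{1+\mu_l}{1-\mu_l}\tan\alpha_l.\tag{1}$$
We prove that these constants guarantee injectivity exactly when every $\alpha_l<\pi/2$. When $\kappa_l=\mu_l=\kappa$, the recursion has the solution
$$\tan\theta_l=\sqrt{\frac{1+\kappa}{1-\kappa}}\cdot\frac{l\kappa}{1-l\kappa}.\tag{2}$$

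The appendix of [W] handles the input positions by assuming a bound on the analogous ratio [W, Assumption 3]. Equation (2) is the best Frobenius-norm bound that contraction supplies, and it diverges at depth $1/\kappa$. With a causal mask one has $\Delta_P=0$ throughout, and $\kappa<1$ does suffice.

**Example 3.** Take $H=2$ and $\kappa=1/2$. In the construction for (b), the difference is confined to one row. Under attention, MLP and attention, it evolves as
$$(0,1)\ \to\ \Big(-\tfrac{\sqrt3}4,\tfrac34\Big)\ \to\ \Big(-\tfrac{3\sqrt3}8,\tfrac38\Big)\ \to\ \Big(-\tfrac{3\sqrt3}8,0\Big).$$
Each increment has half the norm of the vector it is added to. At the end, the whole difference lies in the discarded token.

## 6 Extension to Prompts of Any Length and Norm

The contraction test in [W, Lemma 6] grows as $\sqrt N$, so for nonzero query–key matrices it eventually fails as the prompt grows. Its authors ask for a tighter bound. We keep their domain, a spectral-norm ball, and measure differences in the Frobenius norm, which certifies invertibility equally well.

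**Lemma 2.** *For every $N$, the Frobenius Lipschitz constant of $\mathtt{Att}$ on $\{Z\in\mathbb R^{d\times N}:\|Z\|_2\le D\}$ is at most*
$$\sum_{i=1}^h\|V_i\|_2\Big(1+\tfrac43D^2\|A_i\|_2\Big).\tag{3}$$
*For one head, this is optimal up to an absolute factor.*

The proof, in Appendix A.7, splits the derivative as in Yudin et al. (2025). The new step is a length-free bound on the attention matrix.

Suppose that all MLP constants are below $1/H$. By Theorem 5(a), a prompt of any length that merges two inputs must make the hidden spectral norm large enough for (3) to reach $1/H$ in some layer. This is a valid form of the link between spectral norm and expressivity proposed in [W].

The collision obstruction can hold with no norm bound at all.

**Theorem 6.** *Let $g$ be a single-head transformer of any depth. Suppose that in every layer $\mathtt{FF}$ has Lipschitz constant below $1$ and*
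$$AV+(AV)^\top\succeq0.\tag{4}$$
*Then $g_P|_K\in\mathcal D(K)$ for every compact $K\subset\mathcal C_m$ and every prompt, of any length and norm. Conversely, if a single-head layer violates (4), some prompt makes it merge two distinct tokens of some input.*

The hypotheses hold on a nonempty open set of weights with head size $d$: take (4) strict and $\|W_1\|_2\|W_2\|_2<1$. These models have the full-rank attention and invertible MLPs used for the single-layer limitation [W, Theorem 2]. At any depth, no prompt lets them beat a constant output on Example 1. The proof is in Appendix A.8.

## 7 Conclusions

A prompt serves as a workspace as well as a task description. Contraction of the residual branches keeps the prompted map invertible only while $\kappa H<1$. At greater depth, prompts can merge sequences, and the only restriction that holds at every depth is that tokens move equivariantly and without colliding.

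**Limitations.** The universal transformers are constructed, and we give no useful bound on their depth. The threshold is exact for Definition 2, but for global Lipschitz constants we locate it only between $1/\kappa$ and $2/\kappa+3$. We do not determine the shortest prompt in Theorem 2, a question related to minimum network width (Hwang, 2023; Chu and Weinkove, 2026). We do not treat layer normalization, and we report no experiments.

## References

- A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv, 2024.
- J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. ICML, 2019.
- C. Bennett. Logical reversibility of computation. IBM J. Res. Dev., 1973.
- V. Castin, P. Ablin and G. Peyré. How smooth is attention? ICML, 2024.
- B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
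- E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. NeurIPS, 2019.
- B. Geshkovski, P. Rigollet and D. Ruiz-Balet. Measure-to-measure interpolation using transformers. arXiv, 2024.
- A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- J. Y.-C. Hu et al. Fundamental limits of prompt tuning transformers: universality, capacity and efficiency. ICLR, 2025.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
- H. Kim, G. Papamakarios and A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. J. Eur. Math. Soc., 2023.
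- S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- M. Meyer, M. Michelessa, C. Chaux and V. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
- A. Petrov, P. Torr and A. Bibi. When do prompting and prefix-tuning work? ICLR, 2024a.
- A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. ICML, 2024b.
- D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. SIAM Review, 2023.
- [W] Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. Universality and limitations of prompt tuning. NeurIPS, 2023.
- N. Yudin et al. Pay attention to attention distribution: a new local Lipschitz bound for transformers. arXiv, 2025.
- M. Zaheer et al. Deep sets. NeurIPS, 2017.
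- H. Zhang, X. Gao, J. Unterman and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. ICML, 2020.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Theorem 1

*Matching points.* We first show that MLP blocks of $\mathcal A_\kappa$ can send any distinct points $z_1,\dots,z_q$ to any distinct points $z'_1,\dots,z'_q$.

Let $v\perp a$ and $\psi(t)=\sum_rc_r\mathtt{ReLU}(t-t_r)$. The shear $z\mapsto z+v\,\psi(\langle a,z\rangle)$ preserves $\langle a,z\rangle$. So it can be applied one term at a time, with each term divided into small equal parts, and it is a composition of allowed blocks. The function $\psi$ can take any prescribed values on a finite set.

Choose orthonormal $a,a'$ such that the numbers $\langle a,z_i\rangle$ are distinct and the numbers $\langle a',z_i'\rangle$ are distinct. Shears that read $\langle a,z\rangle$ set all components orthogonal to $a$ to their targets. A shear that reads $\langle a',z\rangle$ then sets the remaining component.

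*Separating the examples.* By equivariance, we may delete permuted duplicates. The token sets $T_i$ of $[P,X_i]$ are then distinct. Send each token $z\in\bigcup_iT_i$ to $\xi_ze_1$, for distinct reals $\xi_z$, and apply attention with $V=\kappa e_1e_1^\top$. Token $z$ of example $i$ acquires first coordinate
$$\xi_z+\frac\kappa N\sum_{z'\in T_i}\xi_{z'}.$$
Since $0<\kappa/N<1$, this linear form in $\xi$ determines both $z$ and $T_i$. For generic $\xi$, all $nN$ tokens are therefore distinct.

*Merging the examples.* Write $Y_i=[y_{i1},\dots,y_{im}]$. Send input token $j$ of example $i$ to $y_{ij}-t_ie_1$, and send the prompt token of that example to
$$\Big((N/\kappa+m)\,t_i-\sum_j\langle e_1,y_{ij}\rangle\Big)e_1.$$
The input tokens of one example have distinct destinations because $Y_i\in\mathcal C_m$. Every other coincidence imposes a nontrivial affine condition on $(t_1,\dots,t_n)$. So for generic $t$, all destinations are distinct and the matching is possible.

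The mean first coordinate in example $i$ is now $t_i/\kappa$. A second attention block with $V=\kappa e_1e_1^\top$ adds $t_ie_1$ to every token and produces $Y_i$. ∎

### A.2 Proof of Lemma 1

**Lemma 3.** *Every controlled flow is a limit, uniformly on compact subsets of $\mathbb R^d\times\mathcal S$, of compositions of maps*
$$u\mapsto u+v\,\mathtt{ReLU}(\langle a,u\rangle+\langle b,s\rangle+c),\qquad a\ne0,\quad|v||a|\le\kappa.\tag{5}$$
*If the flow does not depend on $s$, we may take $b=0$, so that these maps are MLP blocks of $\mathcal A_\kappa$.*

*Proof.* Locally uniform approximation of continuous maps is preserved by composition. So it suffices to treat one field $w$, with Lipschitz constant $\Lambda$. Let $B$ be a ball containing the 1-neighborhood of all trajectories that start in the given compact set.

Finite sums of ReLU neurons are dense in the continuous functions on a compact set (Leshno et al., 1993). Choose such a sum $\tilde w=\sum_{r\le R}w_r$ within $\delta$ of $w$ on $B\times\mathcal S$, perturbed so that every neuron has $a\neq0$. By Grönwall's inequality, the two flows differ by at most $\delta e^\Lambda$, provided that this is below 1.

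On bounded sets,
$$(\mathrm{id}+w_R/q)\circ\dots\circ(\mathrm{id}+w_1/q)=\mathrm{id}+\tilde w/q+O(q^{-2}).$$
Since $\tilde w$ is Lipschitz, convergence of Euler's method shows that the $q$-th iterate tends to the time-one map of $\tilde w$. For large $q$, every factor has the form (5). ∎

*Simulation.* Let group $0$ consist of all input tokens, and let group $j\ge1$ be the $j$-th prompt token. Fix centers $c_0=0,c_1,\dots,c_{m_p}$ at mutual distance at least 3, and put $C=[c_1,\dots,c_{m_p},0,\dots,0]\in\mathbb R^{d\times N}$. Define
$$g^\rho(U)=\rho^{-1}\big(g(C+\rho U)-C\big).$$

Call a continuous self-map $\Phi$ of $\mathbb R^{d\times N}$ *simulable* if the following holds. For every compact $Q$, every $\epsilon>0$ and every sufficiently small $\rho>0$, some $g\in\mathcal A_\kappa$ satisfies $\|g^\rho-\Phi\|_F\le\epsilon$ on $Q$. Simulable maps are closed under locally uniform limits. They are closed under composition because $(g_2\circ g_1)^\rho=g_2^\rho\circ g_1^\rho$. We show that five operations are simulable.

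*(i) Applying the flow of a Lipschitz field $w$ to one group.* Cut $w$ off outside a ball containing the relevant trajectories. For small $\rho$, the field $z\mapsto\rho\,w((z-c_j)/\rho)$ is supported in the unit ball about $c_j$, which contains no token of another group. Apply Lemma 3 to this field.

This operation includes positive scalings. It also includes (5) with $b=0$. Indeed, put $\beta=\langle a,v\rangle>-1$. Then (5) is the flow of $v\,\mathtt{ReLU}(\langle a,u\rangle+c)$ at time $\log(1+\beta)/\beta$, or at time 1 if $\beta=0$.

*(ii) Adding $V$ times the mean token to every token, for $V$ of rank one with $\|V\|_2\le\kappa$.* Use one attention block, and cancel the contribution of $C$ with the bias $b_2$.

*(iii) Adding $V\sum_{u\in\text{group }j}u$ to every token of a group $k\ne j$, for any $V$.* These maps compose additively in $V$, so assume that $V$ has rank one. Scale group $j$ by $1$, group $k$ by $\eta^2$, and the other groups by $\eta$. Apply (ii) with the matrix $N\eta^2V$, which is allowed for small $\eta$. Then undo the scalings. A token that was scaled by $\lambda$ has gained
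$$\frac{\eta^2}{\lambda}\,V\Big(\sum_{u\in\text{group }j}u+O(\eta)\Big).$$
As $\eta\to0$, this tends to the required vector on group $k$ and to zero on all other groups.

*(iv) Adding $\sum_i\chi(u_i)$ to the prompt, where the $u_i$ are the input tokens.* Let $\psi_t$ be the flow of the $j$-th column $\chi_j$ of $\chi$. Subtract $t^{-1}$ times the sum of group 0 from prompt token $j$. Apply $\psi_t$ to group 0, add $t^{-1}$ times its new sum to prompt token $j$, and apply $\psi_{-t}$ to group 0. The input tokens are restored, and prompt token $j$ has gained
$$\sum_i\frac{\psi_t(u_i)-u_i}{t}.$$
This tends to $\sum_i\chi_j(u_i)$ locally uniformly as $t\to0$.

*(v) Applying (5) to every input token, where $s$ is the prompt state.* Using (iii) once for each prompt token, add $\langle b,s\rangle\,a/|a|^2$ to every input token. Apply (5) with $b=0$ by (i). Then subtract the vector that was added.

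*Conclusion.* By (iv), (v) and Lemma 3, some simulable map sends $[S_k,X]$ to a state whose input tokens are within $\epsilon/3$ of $\varphi_{s_k(X)}(x_i)$, for all $k$ and $X\in K$. Fix $\rho$ and $g'\in\mathcal A_\kappa$ that simulate it to accuracy $\epsilon/3$ on these states. Put
$$P_k=S_k+\rho^{-1}[c_1,\dots,c_{m_p}].$$
Then $\rho[P_k,X]=C+\rho[S_k,X]$. Since $c_0=0$, the input positions of $\rho^{-1}g'(\rho[P_k,X])$ have error at most $2\epsilon/3$. Finally, on compact sets the scalings by $\rho$ and $\rho^{-1}$ are flows of bounded Lipschitz fields. Lemma 3 replaces them by MLP blocks with arbitrarily small further error. ∎

### A.3 Proof of Theorem 2

Choose $f_1,\dots,f_n\in\mathcal D(K)$ such that every member of $\mathcal G$ is within $\epsilon/2$ of one of them. Let $F^k$ be a homotopy for $f_k$ as in Definition 3.

We choose $\chi$ so that $\sum_i\chi(x_i)$ determines $X\in K$ up to permutation.

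- In general, let $\chi$ list all monomials of degree at most $m$, padded with zeros and cut off outside a large ball. By Newton's identities, their sums determine the polynomial $\prod_i(t-\langle v,x_i\rangle)$ in $(t,v)$. Its linear factors determine the tokens.
- For $K_0$, let the $j$-th column of $\chi(u)$ equal $u$ on the $j$-th token cube and $0$ on the other cubes, and take a Lipschitz extension. Then $\sum_i\chi(x_i)=X$, and $m_p=m$.

Choose the codes $S_k$ far enough apart that the sets $s_k(K)$ are disjoint.

By compactness, there is $\delta>0$ such that the tokens of every $F^k_t(X)$ are at least $\delta$ apart. By uniform continuity, there are times $0=t_0<\dots<t_R=1$ such that no token moves by more than $\delta/4$ between consecutive times. Let $y_i^r$ be the $i$-th token of $F^k_{t_r}(X)$. Take a Lipschitz function $\beta$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. For $s=s_k(X)$, define
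$$w_r(u,s)=\sum_{i=1}^m\beta\big(|u-y_i^r|/\delta\big)\,(y_i^{r+1}-y_i^r).\tag{6}$$

The state $s$ determines $k$, and it determines $X$ up to permutation. By equivariance, a permutation only reorders the sum, so $w_r$ is well defined. It is continuous in $s$ because $(k,X)\mapsto s_k(X)$ is a continuous surjection of compact Hausdorff spaces, and hence a quotient map. It is also bounded and uniformly Lipschitz in $u$, so it is admissible.

On the segment from $y_i^r$ to $y_i^{r+1}$, the field equals $y_i^{r+1}-y_i^r$. Its time-one map therefore sends $y_i^r$ to $y_i^{r+1}$. The composition of these maps sends $x_i$ to $f_k(X)_{:,i}$. Apply Lemma 1 with accuracy $\epsilon/2$. ∎

### A.4 Proof of Theorem 3

Let $\eta\in(0,1)$. By the Arzelà–Ascoli theorem, $\mathcal F_L$ has a finite uniform $\eta$-net $f_1,\dots,f_n$. Regard these as functions on $K_0$. Divide each token cube into $q^d$ equal cells, with $q$ so large that every $f_k$ varies by at most $\eta$ on each product of cells. Shrink each cell about its center by the factor $1-\eta$ to obtain disjoint closed *cores*. Call $X$ *good* if all its tokens lie in cores. The other inputs have measure at most $dm\eta$.

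Number the cores of the $j$-th cube by $\nu=0,\dots,q^d-1$. Choose a Lipschitz $\chi:\mathbb R^d\to\mathbb R^d$ that equals $\nu q^{d(j-1)}e_1$ on core $\nu$ of cube $j$. Put $S_k=kq^{dm}e_1$. For good $X$ we have $s_k(X)=\ell e_1$, where the integer $\ell$ determines $k$ and the $m$ cores.

Fix an open ball $B$ containing all token cubes, and hence $[0,1]^d$. For each such $\ell$, choose $m$ distinct points of $B$ within $\eta$ of the tokens of $f_k$ at the cell centers. Join the centers to these points by a collision-free path in $B$. Fields of the form (6), with $\delta$ small, follow this path and are supported in $B$. Precede them by a flow, supported in the $m$ cells, that contracts each core towards its center. If the contraction is strong enough, each whole core ends within $\eta$ of its chosen point.

Call these fields $w_r^\ell$, padding with zero fields so that their number is independent of $\ell$. Put
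$$w_r(u,s)=\sum_\ell\max(0,1-|s-\ell e_1|)\,w_r^\ell(u).$$
The resulting controlled flow has error $O(\eta)$ on good inputs. It preserves $B$ for every $s$, so its error on the other inputs is bounded independently of $\eta$. Lemma 1 with accuracy $\eta$ gives $L^p$ error $O(\eta+\eta^{1/p})$, with a constant depending only on $d$, $m$ and $p$. ∎

### A.5 Proof of Theorem 4

Let $Z$ be the input to an attention block, and let $a_i$ be the columns of $\mathtt{Att}(Z)$. Let $\Pi$ exchange positions $i$ and $j$. Since $\mathtt{Att}(Z\Pi)=\mathtt{Att}(Z)\Pi$,
$$\sqrt2\,|a_i-a_j|=\|\mathtt{Att}(Z)-\mathtt{Att}(Z\Pi)\|_F\le\kappa\|Z-Z\Pi\|_F=\sqrt2\,\kappa\,|z_i-z_j|.$$
So distinct tokens remain distinct along $Z+t\,\mathtt{Att}(Z)$ for $0\le t\le1$. The same holds along $z+t\,\mathtt{FF}(z)$.

Concatenate these $2H$ paths and keep only the input positions. The result joins $X$ to $g_P(X)$ inside $\mathcal C_m$. It is jointly continuous in $(t,X)$, and it is equivariant because every block is. ∎

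### A.6 Proof of Theorem 5

We prove (a) and (b) for layer-dependent constants as in (1).

*Injectivity.* Suppose that every $\alpha_l<\pi/2$. Fix $X\ne X'$ in $K$, and let $\Delta=[\Delta_P,\Delta_X]$ be the difference of their hidden states. Let $\theta$ be the angle between $\Delta$ and the subspace $\{\Delta_P=0\}$. Initially $\theta=0$.

Attention block $l$ adds to $\Delta$ a matrix of norm at most $\kappa_l\|\Delta\|_F$. This turns $\Delta$ through an angle of at most $\arcsin\kappa_l$. By the spherical triangle inequality, $\theta$ grows by at most that amount.

The MLP acts on each token separately. It multiplies $\|\Delta_P\|_F$ by at most $1+\mu_l$, and $\|\Delta_X\|_F$ by at least $1-\mu_l$. By induction, $\theta\le\theta_l$ after layer $l$. Each layer multiplies $\|\Delta\|_F$ by at least $(1-\kappa_l)(1-\mu_l)$, so
$$\|g_P(X)-g_P(X')\|_F\ge\cos\theta_H\prod_l(1-\kappa_l)(1-\mu_l)\;\|X-X'\|_F.$$

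*Solving the recursion.* Let $\kappa_l=\mu_l=\kappa$. Put $c=\sqrt{(1+\kappa)/(1-\kappa)}$ and $\tau=\tan\arcsin\kappa$, so that $c\tau=\kappa/(1-\kappa)$. Suppose that $\tan\theta_{l-1}=cw/(1-w)$ with $0\le w<1$. Then $\alpha_l<\pi/2$ is equivalent to $\tau\tan\theta_{l-1}<1$, that is, to $w+\kappa<1$. In that case
$$\tan\theta_l=c^2\,\frac{\tan\theta_{l-1}+\tau}{1-\tau\tan\theta_{l-1}}=c\,\frac{w+\kappa}{1-w-\kappa}.$$
This proves (2), and shows that all $\alpha_l<\pi/2$ exactly when $\kappa H<1$. Moreover,
$$\cos\theta_H\ge\frac1{1+\tan\theta_H}\ge\frac{1-\kappa H}c\ge(1-\kappa H)(1-\kappa),$$
which gives (a).

*Sharpness.* Suppose that some $\alpha_l\ge\pi/2$ with $l\le H$. Put $\rho=2^H$, $P=(\rho,0,0)^\top$ and $K=\{(0,\rho,\xi)^\top:0\le\xi\le1\}$. The first two rows of the state will always equal $\rho I_2$. Write the third row as a column vector $z\in\mathbb R^2$.

A head that computes its logits from the first two rows can have any positive column-stochastic attention matrix $\Sigma$. To obtain it, take the upper-left block of $A$ to be $\rho^{-2}\log\Sigma$, entrywise, and the rest of $A$ to be zero. With $V=ve_3e_3^\top$, this head adds $v\Sigma^\top z$ to $z$.

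Two heads can therefore add $Tz$ for any $T$ with $T\mathbf 1=t\mathbf 1$, $t\in\mathbb R$. Indeed, with $J=\frac12\mathbf 1\mathbf 1^\top$,
$$T=\lambda\Big(J+\frac{T-tJ}\lambda\Big)+(t-\lambda)J,$$
and the matrix in parentheses is positive and row-stochastic for large $\lambda$.

Put $n(\theta)=(-\sin\theta,\cos\theta)^\top$ and $n'(\theta)=n(\theta+\frac\pi2)$. Initially $z=\xi\,n(0)$. In layer $l$, let $\theta=\theta_{l-1}$ and $\alpha=\min(\alpha_l,\frac\pi2)$, and use
$$T=\sin(\alpha-\theta)\big[n'(\alpha)n(\theta)^\top+s\,n(\alpha)n'(\theta)^\top\big],\qquad s=\tan(\tfrac\pi4-\alpha)\tan(\tfrac\pi4-\theta).$$
The choice of $s$ gives $(1,-1)\,T\mathbf 1=0$, so $T$ is available. Since $|s|\le1$, we have $\|T\|_2=\sin(\alpha-\theta)\le\kappa_l$. Also
$$(I+T)\,n(\theta)=\cos(\alpha-\theta)\,n(\alpha).$$

Next take $\mathtt{FF}(u)=-\mu_l|u_3|e_3$, which uses two neurons and is $\mu_l$-Lipschitz. It multiplies the negative entry of $z$ by $1+\mu_l$ and the positive entry by $1-\mu_l$. So while $\alpha_l<\pi/2$, layer $l$ leaves $z$ a nonnegative multiple of $n(\theta_l)$. At the first layer with $\alpha=\pi/2$, the input token becomes $(0,\rho,0)^\top$ for every $\xi$. Let all later layers be the identity.

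It remains to check Definition 2. For two states in the same column order, use $\|T\|_2\le\kappa_l$. Two states in opposite orders are at distance at least $2\rho$. Each layer at most doubles $|z|$, so $|z|\le\rho$, and their attention outputs differ by at most $2\kappa_l\rho$. This proves (b).

*Global constants.* Put $\rho=4^H$ and $P=\rho\mathbf 1$, and take inputs $-\rho\mathbf 1+\xi$ with $\xi\in[0,1]^d$. Use uniform attention with $V=vI$ and $|v|\le\kappa$. Let $\mathtt{FF}$ apply $t\mapsto\kappa(|t|-\rho)$ to every coordinate. Both branches are globally $\kappa$-Lipschitz.

Under the choices below, the state keeps the form $[\rho\mathbf 1+a\xi,\,-\rho\mathbf 1+b\xi]$ with $a,b\ge0$ and $0<a+b\le\rho$. Put $y=(a-b)/(a+b)$, which starts at $-1$. Attention sends $y$ to $y'=y/(1+v)$, and the MLP sends $y'$ to $(y'+\kappa)/(1+\kappa y')$.

While $y<1-\kappa$, choose $v=\kappa$ if $y<0$ and $v=-\kappa$ otherwise. Then $|y'|\le1$, and the layer increases $y$ by
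$$\kappa|y'|+\frac{\kappa(1-y'^2)}{1+\kappa y'}\ge\frac\kappa{1+\kappa}.$$
Once $y\ge1-\kappa$, the choice $v=y-1$ gives $y'=1$, that is, $b=0$. The number of layers used is at most $\lceil(2-\kappa)(1+\kappa)/\kappa\rceil+1\le2/\kappa+3$. Padding with identity layers proves (c). ∎

### A.7 Proof of Lemma 2

By the triangle inequality, it suffices to treat one head with $V=I$. The case $N=1$ is immediate, so let $N\ge2$. Put $R=D^2\|A\|_2$, $S=Z^\top AZ$ and $\Sigma=\sigma(S)$. Then $\|S\|_2\le R$.

Fix a row $i$. Put $v=e_i-\frac1{N-1}\sum_{k\ne i}e_k$ and $t=S^\top v$, so that $|t|\le\sqrt2R$. By Jensen's inequality,
$$\Sigma_{ij}\le\psi(t_j)^2,\qquad\psi(x)=\big(1+(N-1)e^{-x}\big)^{-1/2}.$$
We have $\psi(0)=N^{-1/2}$ and $0\le\psi'=\frac12\psi(1-\psi^2)\le\frac1{3\sqrt3}$. Minkowski's inequality gives
$$\Big(\sum_j\Sigma_{ij}\Big)^{1/2}\le1+\frac{|t|}{3\sqrt3}\le1+\frac R3.$$
The columns of $\Sigma$ sum to 1, so Schur's test yields $\|\Sigma\|_2\le1+R/3$.

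The derivative of $Z\Sigma$ in a direction $\dot Z$ is $\dot Z\Sigma+Z\dot\Sigma$. The softmax Jacobian $\mathrm{diag}(p)-pp^\top$ is symmetric, with absolute row sums $2p_i(1-p_i)\le\frac12$. Hence
$$\|\dot\Sigma\|_F\le\tfrac12\|\dot S\|_F\le D\|A\|_2\|\dot Z\|_F.$$
The derivative therefore has norm at most $(1+R/3+R)\|\dot Z\|_F$. The ball is convex, so (3) follows.

For optimality, take $A=aI$ with $a>0$ and $N=2$. The derivative at $Z=0$ has norm 1. At $Z=[De_1,0]$, moving the second token along $e_1$ moves its output at speed $\frac12+\frac R4$. ∎

### A.8 Proof of Theorem 6

Fix the input $Z$ to a layer, including its prompt tokens. The function $\phi(q)=\log\sum_ke^{\langle z_k,q\rangle}$ is convex, and the $i$-th column of $\mathtt{Att}(Z)$ is $V\nabla\phi(Az_i)$. Put
$$\delta=z_i-z_j,\qquad w=\nabla\phi(Az_i)-\nabla\phi(Az_j).$$
Then $w=GA\delta$, where $G\succeq0$ is an average of Hessians of $\phi$.

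Suppose that the two tokens meet along $Z+t\,\mathtt{Att}(Z)$, so that $\delta+tVw=0$ for some $t\in[0,1]$. Multiplying by $w^\top A$ gives
$$(A\delta)^\top G(A\delta)+t\,w^\top AVw=0.$$
Both terms are nonnegative, so the first vanishes. Hence $w=GA\delta=0$, and then $\delta=0$. Distinct tokens therefore never meet, and the proof of Theorem 4 applies.

Conversely, suppose that (4) fails, and choose $w$ with $w^\top AVw=-2$. Let the prompt contain $n$ copies each of $w$ and $-w$, and take the input $[x,-x]$. After attention, the input tokens are $\pm F_n(x)$, where
$$F_n(x)=x+V\,\frac{nw\sinh(w^\top Ax)+x\sinh(x^\top Ax)}{n\cosh(w^\top Ax)+\cosh(x^\top Ax)}.$$
As $n\to\infty$, this converges locally uniformly to $F(x)=x+Vw\tanh(w^\top Ax)$.

Let $s>0$ solve $s=\tanh2s$. Then $x^*=-sVw$ is a nonzero zero of $F$. By strict concavity of $\tanh$ on $(0,\infty)$,
$$\det DF(x^*)=1-2\,\mathrm{sech}^2(2s)>0.$$
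By stability of the Brouwer degree, $F_n$ has a zero $x\ne0$ near $x^*$ for all large $n$. The distinct tokens $x$ and $-x$ then have the same output. ∎
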